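# A rigidity theorem for the viscosity method for pseudo-contractive mappings and variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Chamnarnpan and Kumam proved that, in a Hilbert space, a viscosity iteration built from two resolvents converges strongly to a common solution of a pseudo-contractive fixed point problem and a monotone variational inequality. We determine how far this theorem extends to uniformly convex and uniformly smooth Banach spaces, allowing a general proximal term in the monotone resolvent. The iteration converges to a solution for all data in exactly two cases: in a Hilbert space with the usual proximal term, and in a plane with the proximal term of the antinorm, both up to a positive scalar function. In every other case it can converge to a point that is not a solution. In $L^p[0,1]$ we compute the worst-case relative residual of these false limits for the best proximal term; for $p=4$ it is $(4/27)^{1/4}$. We also consider continuous stationary methods that have a compact convex state space and converge from every state. In finite dimensions, one call to the pseudo-contraction per step suffices exactly in Euclidean spaces and planes, and $\ell_p^N$ with $p\ne2$ requires at least $N/2$ calls.

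**Mathematics Subject Classification:** 47H05; 47H09; 47J25; 46C15.

**Keywords:** monotone mapping, pseudo-contractive mapping, variational inequality, viscosity approximation, Birkhoff orthogonality

## 1. Introduction

Variational inequalities and fixed point equations are often posed in spaces such as $L^p$ and Sobolev spaces, which have no inner product. Each of the two problems has a well-developed iterative theory there. Finding a point that solves both requires the two theories to fit together.

Throughout, $E$ is a real uniformly convex and uniformly smooth Banach space with $\dim E\ge2$, and $J:E\to E^*$ is its normalized duality mapping. Let $C\subset E$ be nonempty, closed and convex. A mapping $A:C\to E^*$ is *monotone* if
$$\langle x-y,Ax-Ay\rangle\ge0,\quad\forall x,y\in C,$$
and $VI(C,A)$ denotes the set of $z\in C$ with $\langle w-z,Az\rangle\ge0$ for all $w\in C$. A mapping $T:C\to C$ is *pseudo-contractive* if
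$$\langle Tx-Ty,J(x-y)\rangle\le\|x-y\|^2,\quad\forall x,y\in C,$$
and $F(T)$ denotes its fixed point set. We call $(C,T,A)$ a *consistent problem* if $T$ is continuous and pseudo-contractive, $A$ is continuous and monotone, and $\mathfrak F:=F(T)\cap VI(C,A)\neq\emptyset$.

In Hilbert spaces, the anchored iteration of Halpern [1] was developed by Moudafi [2] and by Marino and Xu [3] into the scheme
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)Tx_n$$
for nonexpansive $T$. Takahashi and Toyoda [4] approximated points of $\mathfrak F$ for nonexpansive $T$ and inverse-strongly monotone $A$. Zegeye and Shahzad [5] used resolvents $T_r$ and $F_r$ to treat all consistent problems. Chamnarnpan and Kumam [6] combined these ideas and proved strong convergence of
$$x_{n+1}=\alpha_n\gamma f(x_n)+\delta_nx_n+[(1-\delta_n)I-\alpha_nB]T_{r_n}F_{r_n}x_n. \tag{1.1}$$
The parameter conditions for Hilbert space schemes of this kind have since been sharpened; see, for example, [7].

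In a Banach space, for $y\in C$ and $r>0$, the point $T_ry$ is the solution $u\in C$ of
$$u+r(u-Tu)=y. \tag{1.2}$$
There are many candidates for $F_r$. We define $F_rx$, for $x\in E$, as the solution $y\in C$ of
$$\langle w-y,\ rAy+K(x,y)\rangle\ge0,\quad\forall w\in C, \tag{1.3}$$
where the *kernel* $K$ satisfies only the continuity, monotonicity and coercivity conditions of Definition 2.2. The usual choices are $J(y-x)$ and $Jy-Jx$ (see [8]). In a Hilbert space both give the resolvent used in [6].

Halpern-type resolvent iterations solve each of the two problems separately in Banach spaces [9,10]. Results on common solutions, however, usually change the class of mappings $T$, for instance to relatively nonexpansive mappings [11]. Classical theorems suggest a reason. In dimension at least three, Hilbert spaces are characterized by the nonexpansiveness of metric projections (Phelps [12]), and by the convergence of alternating metric projections to the nearest point of the intersection (Stiles [13]). These theorems do not decide whether (1.1) reaches some point of $\mathfrak F$, or whether a better kernel could make it do so.

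In this article we answer both questions. Theorem 3.1 lists all pairs $(E,K)$ for which the theorem of [6] holds. Besides the Hilbert case there is exactly one family, which consists of all planes, with the kernel built from the antinorm. Theorem 4.1 measures the failure exactly in $L^p[0,1]$. Theorem 4.2 shows that, in finite dimensions, the same spaces are singled out by a large class of stationary methods that need not resemble (1.1).

## 2. Preliminaries

The mapping $J$ is the gradient of $\frac12\|\cdot\|^2$. It is bijective, it satisfies $J(tx)=tJx$ for $t\in\mathbb R$, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets. For a unit vector $v$, the operator $P_vx=\langle x,Jv\rangle v$ is a linear projection of norm one. If $R$ is nonexpansive on $E$ and $\Lambda>0$, then $I-\Lambda(I-R)$ is pseudo-contractive. We write $q=p/(p-1)$ for $1<p<\infty$.

**Lemma 2.1.** [14] *For all $x,y\in E$,*
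$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{2.1}$$
*For each bounded set there is a continuous strictly increasing function $g$ with $g(0)=0$ such that, for $x,y$ in that set,*
$$\|x+y\|^2\ge\|x\|^2+2\langle y,Jx\rangle+g(\|y\|). \tag{2.2}$$

**Definition 2.2.** A *kernel* is a continuous mapping $K:E\times E\to E^*$ such that:

(K1) $K(x_n,y_n)\to0$ whenever $\{x_n\}$ is bounded and $x_n-y_n\to0$;

(K2) $\langle y-y',K(x,y)-K(x,y')\rangle\ge0$, and along bounded sequences $x_n,y_n,y_n'$ this quantity tends to $0$ only if $y_n-y_n'\to0$;

(K3) $\langle y-w,K(x,y)\rangle/\|y\|\to\infty$ as $\|y\|\to\infty$, for all $x,w\in E$.

In particular, $K(x,x)=0$ and $\langle y-x,K(x,y)\rangle>0$ for $x\ne y$. Examples are $J(y-x)$, $Jy-Jx$, and their analogues for any equivalent uniformly convex and uniformly smooth norm. So is $\nabla h(y)-\nabla h(x)$ if $h$ is supercoercive and, on bounded sets, uniformly convex with uniformly continuous gradient. A kernel need not be a gradient.

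**Lemma 2.3.** *Let $K$ be a kernel and $(C,T,A)$ a consistent problem. Then the following hold:*

(1) *$T_ry$ and $F_rx$ are well defined and continuous in $(y,r)$ and $(x,r)$;*

(2) *$F(T_r)=F(T)$, $F(F_r)=VI(C,A)$, and $\mathfrak F$ is closed and convex;*

(3) *for $z\in\mathfrak F$, $x\in E$ and $y\in C$,*
$$\langle z-F_rx,K(x,F_rx)\rangle\ge0,\qquad\langle y-T_ry,J(T_ry-z)\rangle\ge0. \tag{2.3}$$

*Proof.* (1) The mapping $u\mapsto(y+rTu)/(1+r)$ is a continuous strong pseudo-contraction of $C$ into itself, so it has a unique fixed point [15]. Pseudo-contractivity gives, for $u=T_ry$,
$$\|T_sy'-u\|\le\|y'-y\|+|s-r|\,\|u-Tu\|.$$

The mapping $M=rA+K(x,\cdot)$ is continuous, strictly monotone and coercive on $C$, so (1.3) has a unique solution $y$ by Browder's theorem [16]. Let $(x_n,r_n)\to(x,r)$, with corresponding $M_n$ and $y_n$. Suppose that $\|y_n-y\|\ge\varepsilon$ along a subsequence, and take $w_n\in[y,y_n]$ with $\|w_n-y\|=\varepsilon$. Then
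$$\langle w_n-y,M_nw_n\rangle\le\langle w_n-y,M_ny_n\rangle\le0\le\langle w_n-y,My\rangle.$$
Hence $\langle w_n-y,K(x_n,w_n)-K(x_n,y)\rangle\le\varepsilon\|My-M_ny\|\to0$, contradicting (K2).

(2) The two identities follow from the definitions. The set $F(T_1)$ is closed and convex because $T_1$ is nonexpansive and $E$ is strictly convex. By Minty's lemma, $VI(C,A)$ is the set of $z\in C$ with $\langle w-z,Aw\rangle\ge0$ for all $w\in C$, so it is closed and convex too.

(3) Put $w=z$ in (1.3) and use $\langle F_rx-z,AF_rx\rangle\ge0$. The second inequality follows from (1.2) and $Tz=z$. □

For $d\ne0$, let
$$\Sigma_d=\{v\in E:\langle d,Jv\rangle=0\}.$$
This is the set of vectors $v$ that are Birkhoff orthogonal to $d$, that is, $\|v\|\le\|v+td\|$ for all real $t$. We say that $k\in E^*$ is *adapted to* $d$ if $\langle d,k\rangle>0$ and $k$ vanishes on $\Sigma_d$.

**Lemma 2.4.** *Let $d\neq0$. Then $E=\Sigma_d+\mathbb Rd$. If $\langle d,k\rangle>0$, the following hold:*

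(1) *if $k$ is adapted to $d$, then $\langle v,k\rangle$ and $\langle d,Jv\rangle$ have the same sign for every $v$; thus $\ker k=\Sigma_d$, and $k$ is unique up to a positive factor;*

(2) *otherwise there are unit vectors $v_0,v_1$ with*
$$\langle d,Jv_0\rangle=0<\langle v_0,k\rangle,\qquad\langle d,Jv_1\rangle<0<\langle v_1,k\rangle.$$

*Proof.* Minimizing the norm on $v+\mathbb Rd$ gives $v=v'+td$ with $v'\in\Sigma_d$. Since $J$ is strictly monotone, $\langle d,Jv\rangle$ has the sign of $t$. In case (1), $\langle v,k\rangle=t\langle d,k\rangle$. In case (2), $v_0$ exists because $\Sigma_d$ is closed under real scalar multiples. For $v_1$, normalize $v_0-td$ with $t>0$ small. □

The next lemma is James's form of theorems of Blaschke and Kakutani.

**Lemma 2.5.** [17] *Let $\dim E\ge3$. Each of the following implies that the norm of $E$ comes from an inner product:*

(1) *every $\Sigma_d$ contains a closed hyperplane through $0$;*

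(2) *every closed hyperplane through $0$ is contained in some $\Sigma_d$.*

If $\dim E=2$, fix a nonzero alternating bilinear form $[\cdot,\cdot]$. The *antinorm* is
$$\|d\|_a=\max_{\|v\|\le1}[v,d].$$
It is isometric to the dual norm, so it is smooth and strictly convex. Let $J_a$ be its duality mapping. The following fact is classical (see [18]) and underlies Karlovitz's construction of nonexpansive retractions in planes [19].

**Lemma 2.6.** *If $\dim E=2$ and $d\ne0$, then $J_ad$ is adapted to $d$.*

*Proof.* Let $v$ attain the maximum above. Smoothness of the two norms gives $Jv=[\cdot,d]/\|d\|_a$ and $J_ad=\|d\|_a[v,\cdot]$. Hence $\Sigma_d=\mathbb Rv=\ker J_ad$, and $\langle d,J_ad\rangle=\|d\|_a^2>0$. □

Our basic construction is the following.

**Lemma 2.7.** *Let $K$ be a kernel, $a\ne b$, $d=b-a$ and $k=K(a,b)$. Let $v\in\Sigma_d$ be a unit vector with $\langle v,k\rangle>0$. Given $r,\Lambda>0$, choose*
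$$\ell>\Big(1+\frac1{r\Lambda}\Big)\frac{\langle d,k\rangle}{\langle v,k\rangle}\quad\text{and put}\quad z=a-\frac d{r\Lambda}+\ell v.$$
*Then there is a consistent problem with $C=E$, with $T$ and $A$ affine, and with*
$$\mathfrak F=\{z\},\qquad z\ne a,\qquad F_ra=b,\qquad T_rb=a.$$
*The mapping $A$ is the gradient of a convex quadratic, and $T$ is nonexpansive if $\Lambda=1$.*

*Proof.* The choice of $\ell$ gives $\langle z-b,k\rangle>0$. Since $\langle a-b,k\rangle<0$, we have $z\neq a$. Define
$$Ax=\frac{\langle x-z,k\rangle}{r\langle z-b,k\rangle}\,k \tag{2.4}$$
and $Tx=x-\Lambda(I-P_v)(x-z)$. The hyperplane $VI(E,A)=z+\ker k$ meets the line $F(T)=z+\mathbb Rv$ only at $z$. From $rAb=-k$ we get $F_ra=b$. From $P_vd=0$ we get $r(a-Ta)=d$, that is, $T_rb=a$. □

For the quantitative result, put
$$\kappa_p=\max_{\tau\ge0}\frac{\sinh\big(|\frac1p-\frac1q|\,\tau\big)}{\cosh^{1/p}(\tau/p)\,\cosh^{1/q}(\tau/q)}. \tag{2.5}$$
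The maximum is attained because $|1/p-1/q|=|p^{-2}-q^{-2}|<p^{-2}+q^{-2}$. It is positive for $p\ne2$. For $p=4$, the fourth power of the quotient is $s^2/(1+s)^3$ with $s=4\sinh^2(\tau/4)$, so $\kappa_4=(4/27)^{1/4}$.

This constant measures the asymmetry of Birkhoff orthogonality, a notion studied in [20]. The reduction to two-point laws below is standard for moment inequalities; compare [21].

**Lemma 2.8.** *Let $E=L^p[0,1]$ with $p\ne2$, and let $e\in E$ be a unit vector.*

(1) *If $\langle e,Jv\rangle\le0$, then $\langle v,Je\rangle\le\kappa_p\|v\|$.*

(2) *For every $d\ne0$ there is a unit vector $v\in\Sigma_d$ with $\langle v,Je\rangle=\kappa_p$.*

*Proof.* Write $j(t)=|t|^{p-1}\operatorname{sgn}t$, so that $Jv=j(v)$ for unit vectors. We first show that a $p$-integrable random variable $\xi$ with $\mathbb Ej(\xi)\le0$ satisfies $\mathbb E\xi\le\kappa_p\|\xi\|_p$.

Suppose that $\xi$ takes two values and $\mathbb Ej(\xi)=0$. After scaling, the values are $e^{\tau/p}$ and $-e^{-\tau/p}$ for some real $\tau$ (here $e^{(\cdot)}$ is the exponential), with probabilities proportional to $e^{-\tau/q}$ and $e^{\tau/q}$. Then
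$$\mathbb E\xi=\frac{\sinh((\frac1p-\frac1q)\tau)}{\cosh(\tau/q)},\qquad\mathbb E|\xi|^p=\frac{\cosh(\tau/p)}{\cosh(\tau/q)}.$$
So the inequality holds, with equality for a suitable $\tau$. Every centered law on $\mathbb R$ is a mixture of centered laws on at most two points. Applying this to $j(\xi)$ and using Jensen's inequality proves the claim whenever $\mathbb Ej(\xi)=0$. If $\mathbb Ej(\xi)<0$, the minimizer $t$ of $\|\xi+t\|_p$ is positive and satisfies $\mathbb Ej(\xi+t)=0$. Hence $\mathbb E\xi\le\mathbb E(\xi+t)\le\kappa_p\|\xi\|_p$.

For (1), apply the claim to $\xi=v/e$ under the probability measure $|e|^p\,dt$.

For (2), let an extremal $\xi$ with $\|\xi\|_p=1$ take the values $\xi_1,\xi_2$ with probabilities $\theta,1-\theta$. By Lyapunov's convexity theorem there is a measurable set $\Omega\subset[0,1]$ with
$$\int_\Omega|e|^p=\theta,\qquad\int_\Omega d\,j(e)=\theta\int_0^1d\,j(e).$$
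Put $v=\xi_1e$ on $\Omega$ and $v=\xi_2e$ elsewhere. Then $\|v\|=1$, $\langle d,Jv\rangle=\langle d,Je\rangle\,\mathbb Ej(\xi)=0$, and $\langle v,Je\rangle=\mathbb E\xi=\kappa_p$. □

## 3. Rigidity theorems

In this section we classify the spaces and kernels for which (1.1) converges. By *admissible data* we mean a point $x_1\in E$, a contraction $f$ of $E$ with constant $\beta$, a bounded linear operator $B$ on $E$ with $\langle Bx,Jx\rangle\ge\bar\beta\|x\|^2$, a number $\gamma>0$ with $\gamma\beta<\bar\beta$, and sequences $\alpha_n,\delta_n\in[0,1]$ and $r_n>0$ such that

(C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(C2) $\delta_n\to0$ and $\sum|\delta_{n+1}-\delta_n|<\infty$;

(C3) $\liminf r_n>0$ and $\sum|r_{n+1}-r_n|<\infty$.

Conditions (C1)–(C3) are those of [6]. The inequality $\gamma\beta<\bar\beta$ comes from [3] and is used in the proof in [6].

**Theorem 3.1.** *Let $E$ be a uniformly convex and uniformly smooth real Banach space with $\dim E\geq 2$, and let $K$ be a kernel. The following are equivalent.*

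(a) *For every consistent problem and all admissible data, the sequence (1.1) converges strongly to a point of $\mathfrak F$.*

(b) *For every consistent problem and every $r>0$, $F(T_rF_r)=\mathfrak F$.*

(c) *$K(x,y)$ is adapted to $y-x$ whenever $x\ne y$.*

(d) *There is a positive function $\lambda$, defined for $x\ne y$, such that either*

- *$E$ is a Hilbert space and $K(x,y)=\lambda(x,y)J(y-x)$, or*
- *$\dim E=2$ and $K(x,y)=\lambda(x,y)J_a(y-x)$.*

*In this case the limit is the unique $z\in\mathfrak F$ such that*
$$\langle(B-\gamma f)z,J(w-z)\rangle\ge0,\quad\forall w\in\mathfrak F, \tag{3.1}$$
*and (C2) and (C3) can be weakened to $\limsup\delta_n<1$ and $\liminf r_n>0$.*

*Proof.* We divide the proof into five steps.

**Step 1.** We show that (a) ⇒ (b) ⇒ (c) ⇔ (d).

Clearly $\mathfrak F\subset F(T_rF_r)$. If $a=T_rF_ra$, take $B=I$, $\gamma=1$, $f\equiv a$, $r_n\equiv r$ and $x_1=a$. Then $x_n\equiv a$, so (a) implies (b).

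If (c) fails, Lemmas 2.4(2) and 2.7 give a fixed point of $T_rF_r$ outside $\mathfrak F$. Thus (b) implies (c).

If (c) holds, every $\Sigma_d$ is a closed hyperplane. By Lemma 2.5, $E$ is a Hilbert space or a plane. In these spaces $Jd$, respectively $J_ad$, is adapted to $d$. The uniqueness in Lemma 2.4(1) now shows that (c) and (d) are equivalent.

From now on we assume (c) and (d), with the weakened conditions on $\delta_n$ and $r_n$. By Lemma 2.4(1), the first inequality in (2.3) becomes
$$\langle x-F_rx,J(F_rx-w)\rangle\ge0,\quad\forall w\in\mathfrak F. \tag{3.2}$$

**Step 2.** We show that (3.1) has a unique solution.

Fix $\beta'\in(\gamma\beta,\bar\beta)$, and put $\sigma=\beta'-\gamma\beta$ and $G=B-\gamma f$. By (2.1), uniformly for $\|x\|=1$,
$$\|x-tBx\|^2\le1-2t\langle Bx,J(x-tBx)\rangle\le1-2t\bar\beta+o(t)\qquad(t\downarrow0).$$
So there is $t_0>0$ with $\|I-tB\|\le1-t\beta'$ for $0\le t\le t_0$. In particular, $I-t_0G$ is a contraction.

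Let $\Pi:E\to\mathfrak F$ be the resolvent (1.3) for the set $\mathfrak F$ and the zero operator. As in (3.2),
$$\langle x-\Pi x,J(\Pi x-w)\rangle\ge0,\quad\forall w\in\mathfrak F.$$
Adding two such inequalities shows that $\Pi$ is nonexpansive. The fixed point $z$ of the contraction $\Pi(I-t_0G)$ satisfies (3.1). Uniqueness follows from $\langle Gx-Gy,J(x-y)\rangle\ge\sigma\|x-y\|^2$.

**Step 3.** We prove boundedness and a recursive estimate.

Put $y_n=F_{r_n}x_n$, $u_n=T_{r_n}y_n$ and $\theta_n=1-\delta_n-\alpha_n\beta'$. After discarding finitely many terms, we have $\inf\theta_n>0$ and $\|(1-\delta_n)I-\alpha_nB\|\le\theta_n$. By (2.3) and (3.2),
$$\|u_n-z\|\le\|y_n-z\|\le\|x_n-z\|.$$
Write $x_{n+1}-z=e_n-\alpha_nGz$, where
$$e_n=\alpha_n\gamma(f(x_n)-f(z))+\delta_n(x_n-z)+[(1-\delta_n)I-\alpha_nB](u_n-z).$$
Then
$$\|e_n\|\le(\alpha_n\gamma\beta+\delta_n)\|x_n-z\|+\theta_n\|u_n-z\|, \tag{3.3}$$
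and the two coefficients add up to $1-\sigma\alpha_n$. Hence $\|x_{n+1}-z\|\le\max\{\|x_n-z\|,\|Gz\|/\sigma\}$, and all three sequences are bounded.

Inequalities (2.2), (2.3) and (3.2) now give
$$\|u_n-z\|^2\le\|x_n-z\|^2-\Delta_n,\qquad\Delta_n=g(\|x_n-y_n\|)+g(\|y_n-u_n\|). \tag{3.4}$$
Squaring (3.3), and using convexity and (2.1), we obtain
$$\|x_{n+1}-z\|^2\le(1-\sigma\alpha_n)\|x_n-z\|^2+\alpha_nb_n-\theta_n\Delta_n, \tag{3.5}$$
where $b_n=-2\langle Gz,J(x_{n+1}-z)\rangle$ is bounded.

**Step 4.** We show that, for each $\varepsilon>0$, we have $\alpha_nb_n-\theta_n\Delta_n\le\varepsilon\alpha_n$ for all large $n$. The argument is a variant of Maingé's subsequence technique [22].

Otherwise $\theta_n\Delta_n<\alpha_n(b_n-\varepsilon)$ along a subsequence. Along it, $b_n>\varepsilon$ and $\Delta_n\to0$. Therefore $x_n-y_n$, $y_n-u_n$ and $x_{n+1}-x_n$ tend to $0$. Passing to a further subsequence, we may assume that $x_n\rightharpoonup\bar x\in C$.

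For $w\in C$, monotonicity, (1.3) and (K1) give
$$\langle w-y_n,Aw\rangle\ge-r_n^{-1}\langle w-y_n,K(x_n,y_n)\rangle\to0.$$
By Minty's lemma, $\bar x\in VI(C,A)$.

Since $E$ is a Hilbert space or a plane, $J$ is weakly sequentially continuous. Also, $u_n-Tu_n=(y_n-u_n)/r_n\to0$. Passing to the limit in
$$\langle w-Tw-(u_n-Tu_n),J(w-u_n)\rangle\ge0$$
gives $\langle w-Tw,J(w-\bar x)\rangle\ge0$ for all $w\in C$. For $w=T_1\bar x$ this reads $-\|T_1\bar x-\bar x\|^2\ge0$.

Thus $\bar x\in\mathfrak F$, and $b_n\to-2\langle Gz,J(\bar x-z)\rangle\le0$ by (3.1). This contradicts $b_n>\varepsilon$.

**Step 5.** By (3.5), Step 4 and $\sum\alpha_n=\infty$, we have $\limsup\|x_n-z\|^2\le\varepsilon/\sigma$ for every $\varepsilon>0$. Hence $x_n\to z$. □

The counterexample in Step 1 uses a special anchor. The next theorem shows that the failure persists for every viscosity term.

**Theorem 3.2.** *Suppose that the conditions of Theorem 3.1 fail, and let $r>0$. There are a consistent problem with $C=E$ and $\mathfrak F=\{z\}$, and a closed ball $U$ of positive radius with $z\notin U$, that have the following property. For all admissible data with $r_n\to r$ there is an $n_0$, independent of $x_1$, such that $x_n\in U$ implies $x_{n+1}\in U$ for $n\ge n_0$.*

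*Proof.* Choose $a\neq b$ such that $k=K(a,b)$ is not adapted to $d=b-a$. By Lemma 2.4 there is a unit vector $v$ with $\langle d,Jv\rangle<0<\langle v,k\rangle$. Take $z=a+\ell v$ with $\ell>0$ so large that $\langle z-b,k\rangle>0$, and define $A$ by (2.4). Then $F_ra=b$. Put
$$Rx=a+\max\{0,\langle x-a,Jv\rangle\}\,v,\qquad T=I-\Lambda(I-R).$$
The mapping $R$ is nonexpansive and $F(T)=a+[0,\infty)v$. Hence $\mathfrak F=\{z\}$.

The open half-space $H=\{y:\langle y-a,Jv\rangle<0\}$ contains $b$, and
$$T_sy=a+\frac{y-a}{1+s\Lambda},\quad\forall y\in H.$$
By Lemma 2.3, there is $0<\varepsilon<\min\{\ell,r/2\}$ such that $F_sx\in H$ and $\|F_sx-b\|\le1$ whenever $\|x-a\|\le\varepsilon$ and $|s-r|\le\varepsilon$. Choose $\Lambda$ so large that $\|T_sF_sx-a\|\le\varepsilon/2$ for all these $x$ and $s$.

Let $U$ be the closed ball of radius $\varepsilon$ about $a$, and put $M_0=\sup_{x,u\in U}\|\gamma f(x)-Bu\|$. For large $n$, if $x_n\in U$, then
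$$\|x_{n+1}-a\|\le\delta_n\varepsilon+(1-\delta_n)\varepsilon/2+\alpha_nM_0\le\varepsilon.\qquad\square$$

We now specialize the kernel. A *Radon plane* is a plane in which Birkhoff orthogonality is symmetric. There are smooth, strictly convex Radon planes that are not Euclidean [18]. For $K(x,y)=J(y-x)$, condition (c) is precisely this symmetry, so we obtain the following corollary.

**Corollary 3.3.** *For $K(x,y)=J(y-x)$, statement (a) of Theorem 3.1 holds if and only if $E$ is a Hilbert space or a Radon plane.*

For kernels of Bregman type, including $Jy-Jx$, the planar exception disappears.

**Corollary 3.4.** *Let $K(x,y)=My-Mx$ be a kernel, where $M:E\to E^*$ and $M0=0$. Then statement (a) holds if and only if $E$ is a Hilbert space and $M=\lambda J$ for a constant $\lambda>0$.*

*Proof.* Only necessity needs proof. Assume (c), and let $d,e$ be linearly independent. Since $J$ is onto, $\Sigma_d\ne\Sigma_e$, so $Md$ and $Me$ are independent. By Lemma 2.4(1), there are scalars $s,t$ with
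$$M(d+e)=Md+sMe=Me+tMd.$$
Hence $s=t=1$. By continuity, $M$ is additive and therefore linear.

Suppose that $\dim E=2$. Define a nonzero linear operator $D$ by $[Dv,d]=\langle v,Md\rangle$. Taking $d=Dv$ and using Lemma 2.4(1) gives $\langle Dv,Jv\rangle=0$. Thus $\exp(tD)$ is an isometry for every real $t$. The nonzero orbits of a nontrivial bounded linear flow in the plane are ellipses, so the unit circle is an ellipse.

In every dimension, then, $E$ is a Hilbert space and each $Md$ is a positive multiple of $Jd$. Linearity makes the multiple constant. □

The antinorm of $\ell_p^2$ is the $\ell_q$ norm, which gives the following corollary.

**Corollary 3.5.** *In $\ell_p^2$, statement (a) holds for $K(x,y)=\nabla_y\frac12\|y-x\|_q^2$. If $p\ne2$, it holds for no kernel in $\ell_p^3$.*

For the usual kernels, the failure can be seen in explicit examples.

**Example 3.6.** Let $E$ be neither a Hilbert space nor a Radon plane. Choose a unit vector $d$ to which $Jd$ is not adapted, and put $C=E$ and $Ax=\langle x,Jd\rangle Jd$.

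(i) *Geometric divergence.* Let $K(x,y)=J(y-x)$. By Lemma 2.4 there is a unit vector $v$ with $\mu=\langle v,Jd\rangle>0$ and $\nu=-\langle d,Jv\rangle>0$. In $\ell_4^2$, for instance, normalizing $v=(2,1)$ and $d=(-1,2)$ gives $\mu=\nu=6/17$.

Take $T=P_v$, so that $\mathfrak F=\{0\}$. With $t=r/(1+r)$, we have $F_r=I-tP_d$ and $T_r=(1-t)I+tP_v$. In the coordinates $x=\xi v-\eta d$,
$$F_r(\xi,\eta)=(\xi,\ (1-t)\eta+t\mu\xi),\qquad T_r(\xi,\eta)=(\xi+t\nu\eta,\ (1-t)\eta).$$
Let $B=I$, $\gamma=1$, $f\equiv v$ and $x_1=v$, and take any admissible parameters with $\alpha_n+\delta_n\le1$. Then $\xi_n>0$, $\eta_n\ge0$ and
$$\xi_{n+1}\ge\alpha_n+\big[1-\alpha_n+(1-\alpha_n-\delta_n)t_n^2\mu\nu\big]\xi_n.$$
So $\|x_n\|\to\infty$ at least geometrically, although $T$ and $A$ are linear and of rank one.

(ii) *Arbitrary parameters.* Let $K$ be either $J(y-x)$ or $Jy-Jx$. Take a unit vector $v\in\Sigma_d$ with $\langle v,Jd\rangle>0$, and put $Tx=d+P_vx$. The only common solution is $d-v/\langle v,Jd\rangle$, which is not on the line $\mathbb Rd$. However,
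$$F_r(sd)=\frac s{1+r}\,d,\qquad T_r(sd)=\frac{s+r}{1+r}\,d.$$
With $B=I$, $f\equiv d$ and $x_1=d$, the iterates stay on this line for all parameter sequences, admissible or not. Forming the combinations in $E^*$ through $J$ also preserves the line.

## 4. Lower bounds

By Lemma 2.3, a strong limit of (1.1) with admissible data is a fixed point of $T_rF_r$, where $r=\lim r_n$. By Step 1 of the proof of Theorem 3.1, every such fixed point is a limit. We measure the worst false limit by
$$\kappa(E,K)=\sup\frac{\|a-F_ra\|}{\operatorname{dist}(a,\mathfrak F)}.$$
The supremum is over all consistent problems, all $r>0$ and all $a\in F(T_rF_r)\setminus\mathfrak F$.

**Theorem 4.1.** *Let $E=L^p[0,1]$ with $1<p<\infty$ and $p\ne2$, and let $\kappa_p$ be given by (2.5). Every kernel satisfies*
$$\kappa(E,K)\ge\kappa_p.$$
*Equality holds if and only if $K(x,y)$ is a positive multiple of $J(y-x)$ for all $x\ne y$.*

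*Proof.* Let $a\ne b$, $d=b-a$ and $k=K(a,b)$. Lemma 2.8(2), with $Je=k/\|k\|$, gives a unit vector $v\in\Sigma_d$ with $\langle v,k\rangle=\kappa_p\|k\|$. Apply Lemma 2.7, letting $\Lambda\to\infty$ and $\ell\to\langle d,k\rangle/\langle v,k\rangle$. This yields
$$\kappa(E,K)\ge\kappa_p\,\frac{\|d\|\,\|k\|}{\langle d,k\rangle}\ge\kappa_p.$$
By smoothness, the last inequality is strict unless $k$ is a positive multiple of $Jd$.

Now suppose that $K$ has the stated form. Let $a=T_rF_ra$, $d=F_ra-a$, $z\in\mathfrak F$ and $v=z-a$. By (2.3), $\langle v-d,Jd\rangle\ge0$ and $\langle d,Jv\rangle\le0$. Lemma 2.8(1) gives
$$\|d\|^2\le\langle v,Jd\rangle\le\kappa_p\|v\|\,\|d\|.$$
Taking the infimum over $z$ shows that $\kappa(E,K)\le\kappa_p$. □

We finally drop the form (1.1). The model below is inspired by Ryu's study [23] of splittings that evaluate each resolvent once per step, but it permits nonlinear operations.

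Let $\dim E=N<\infty$, and let $C$ be the closed unit ball. A *call* at $(y,r)\in C\times[0,\infty)$ returns $TT_ry$, where $T_0=I$. By (1.2), a call provides a value of $T$ or of any one of its resolvents. A *continuous stationary $m$-call method* assigns the following to each continuous monotone $A:C\to E^*$:

- a nonempty compact convex set $S$ of states in a Banach space, and an output map $\pi:S\to E$;
- a rule that selects $m$ successive calls from the current state and the earlier answers in the current step;
- a continuous map $\Phi:S\times C^m\to S$ that produces the next state from the current state and the answers.

These objects may depend on $A$ in any way, but not on $T$. The method is *convergent* if, for every consistent problem on $C$ and every initial state, its outputs converge to a point of $\mathfrak F$.

**Theorem 4.2.** *Let $E$ be smooth and strictly convex, with $2\le N=\dim E<\infty$.*

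(1) *A convergent continuous stationary one-call method exists if and only if $E$ is Euclidean or $N=2$.*

(2) *If $E=\ell_p^N$ with $1<p<\infty$ and $p\ne2$, every convergent continuous stationary $m$-call method has $m\ge N/2$.*

*Proof.* **Step 1.** We prove existence in (1).

Take a kernel as in Theorem 3.1(d), and let $S=C$ and $\pi=I$. Make the call at $(F_1s,1)$, and set $\Phi(s,w)=(F_1s+w)/2$. Then $s_{n+1}=T_1F_1s_n$. Estimate (3.4) holds for every $z\in\mathfrak F$, with $x_n=s_n$ and $u_n=s_{n+1}$. Thus $\|s_n-z\|$ is nonincreasing and $\Delta_n\to0$. By continuity, every cluster point is fixed by $F_1$ and $T_1$, so it belongs to $\mathfrak F$. Hence the whole sequence converges.

**Step 2.** We show that no convergent $m$-call method exists if $N-m\ge2$ and some $c\in E^*$ has the following property:

(∗) The function $\varphi\mapsto\langle J^{-1}\varphi,c\rangle$ does not vanish identically on any subspace $W\subset E^*$ of dimension $N-m$.

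The function is odd, so its maximum on the unit sphere of each such $W$ is positive. By continuity and compactness of the Grassmannian, all these maxima exceed some $\varepsilon>0$. Put $Ax=(\langle x,c\rangle-\varepsilon)c$. Since $\varepsilon<\|c\|$,
$$VI(C,A)=\{x\in C:\langle x,c\rangle=\varepsilon\}.$$

Consider any method for this $A$. By Schauder's theorem there is a state $s$ with $\Phi(s,0,\dots,0)=s$. Let $y_1,\dots,y_m$ be the points called from $s$ when all the answers are $0$. Choose a subspace $W$ of dimension $N-m$ that annihilates them.

The unit functionals $\varphi\in W$ with $\langle J^{-1}\varphi,c\rangle>\varepsilon$ form a nonempty open subset of the sphere of $W$. Since $\dim W\ge2$, we can choose one for which $\pi(s)$ is not a positive multiple of $v=J^{-1}\varphi$. Let $T=P_v|_C$. The problem is consistent, and
$$\mathfrak F=\{\varepsilon v/\langle v,c\rangle\}.$$
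Since $P_vy_i=0$, we have $T_ry_i=y_i/(1+r)$ for every $r\geq0$, so every answer is indeed $0$. Started at $s$, the method stays at $s$, while $\pi(s)\notin\mathfrak F$.

**Step 3.** We verify (∗) for $m=1$ when $N\ge3$ and $E$ is not Euclidean.

By Lemma 2.5 there is $c\ne0$ whose kernel lies in no $\Sigma_d$. If (∗) failed, $c$ would vanish on some $\Sigma_d$. Since $E=\Sigma_d+\mathbb Rd$, the functional $c$ would be adapted to $d$ or to $-d$. Then $\ker c=\Sigma_d$, a contradiction. This proves (1).

**Step 4.** We verify (∗) in $\ell_p^N$ when $m<N/2$. Here $N-m>N/2\ge1$, so $N-m\geq2$.

Take $c=(1,\dots,1)$, and suppose that
$$\sum_i|\varphi_i|^{q-1}\operatorname{sgn}\varphi_i=0,\quad\forall\varphi\in W.$$
Let $Z$ be the set of coordinates that do not vanish identically on $W$. Choose $\varphi\in W$ with $\varphi_i\ne0$ for all $i\in Z$. Differentiating twice at $\varphi$ gives
$$(q-1)(q-2)\sum_{i\in Z}|\varphi_i|^{q-3}(\operatorname{sgn}\varphi_i)\,h_i^2=0,\quad\forall h\in W.$$
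Since $q\ne2$, the subspace $W$ is totally isotropic for a nondegenerate quadratic form on $\mathbb R^Z$. Hence $\dim W\le N/2<N-m$. This proves (∗), and with it (2). □

**Remark 4.3.** Theorem 3.1 extends Theorem 3.1 of Chamnarnpan and Kumam [6] to every smooth, strictly convex plane, and shows that no other space or kernel in our setting can be added. By Lemma 2.7 with $\Lambda=1$, the classification is unchanged if $T$ is required to be nonexpansive and $A$ inverse-strongly monotone, as in [4].

Theorem 4.2 bounds the calls in a single step, whereas oracle bounds such as those of [24] count all the calls needed to reach a given accuracy. It does not apply to time-dependent methods or to methods with a prescribed initial state. The bound $\lceil N/2\rceil$ is attained for $N=2$. We do not know whether it is attained for $N\ge3$.
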